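# Learning Crossed Automata Without Synchronization: Optimal Sample Complexity From One Pair Of Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crossed probabilistic automaton describes how the history of one symbol stream sets the next-symbol distribution of another. Chattopadhyay's PAC bound for inferring such a machine is exponential in the number of states, and his algorithm needs an input string that nearly synchronizes the machine. We remove the synchronization requirement and replace the bound by an optimal one. Consider a machine with $n$ states and $k$ input symbols whose output distributions are $\epsilon$ apart. We recover its graph exactly, with confidence $1-\eta$, once every transition has been traversed $O(\epsilon^{-2}\log(kn/\eta))$ times in each half of a single passively observed record. The input may be non-stationary and may depend on earlier outputs. A lower bound matches this up to a constant factor. The upper bound extends to states that differ only in their later behavior, and to outputs with memory of their own. We also give an algorithm that is polynomial in $n$ and the recurrence time in three settings: when some unknown, frequent string nearly synchronizes the machine; for every fixed $\epsilon$; and for arbitrary graphs with random output distributions and independent input symbols.

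## I. Motivation

By Granger's criterion [2], one stream influences another when its past helps to predict the other's future. How long must we watch the two streams before we can write down the rule behind the prediction? The observer usually has a single record, and can neither restart the system nor choose its inputs.

### A. The PAC Bound For Crossed Automata

Chattopadhyay [1] represents the rule by a *crossed probabilistic finite state automaton* (XPFSA). The first stream drives a deterministic automaton, and each state carries a distribution, called its *row*, for the next symbol of the second stream. His main learning theorem states that an $n$-state XPFSA with $\epsilon$-separated rows is learned to accuracy $\epsilon$, with confidence $1-\eta$, from streams of length
$$O\!\left(\frac{C^{\,n}}{\epsilon}\log\frac1\eta\right).\tag{1}$$

The algorithm finds an input string after which the state is almost certain, and estimates rows at extensions of that string. Each added symbol may enlarge the uncertainty by a constant factor, which produces $C^n$.

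Such a string need not exist. If the state is the parity of a fair binary input, no finite block of recent input says anything about it. The dependence on $\epsilon$ in (1) also needs correction: a square is lost in the passage from divergence to distance in [1], and Theorem 2 shows that $\epsilon^{-2}$ is necessary.

### B. Additional Assumptions In Earlier Approaches

Most polynomial guarantees give the learner more than one passive record. State-merging algorithms [3, 4] use independent runs from a fixed initial state. So do the algorithms for partially observed systems with deterministic transitions [5] and for random automata [6]. The reset-free algorithms of [7, 8, 9] choose their own inputs.

Freund et al. [10] learn passively and without resets, for an arbitrary graph with random labels, but each state always emits the same label. The spectral algorithm of [11] needs linearly independent rows, which allows only two states when the output is binary. Without separation assumptions, learning probabilistic automata is as hard as learning noisy parities [12].

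For a single stream from a finite-state source, Weinberger and Feder [13] prove that a description-length criterion eventually selects the right graph. Wieczyński [14] proves stability and consistency for periodic and non-synchronizable sources too, and leaves convergence rates open. When the states are visible, the sample complexity is governed by the time needed to visit each state sufficiently often [15].

## II. Contribution Of The Present Work

Counting visits also suffices when the states are hidden. Let $p$ be a lower bound on the frequency of each transition over windows of length $\tau$ (Definition 4). Our results are as follows.

1. **Exact recovery without synchronization** (Theorem 1 and Corollary 1). Streams of length
$$O\!\left(\frac{\epsilon^{-2}+\tau}{p}\,\log\frac{kn}{\eta}\right)$$
determine the graph, the current state, and every row to accuracy $\epsilon$. The bound is independent of the output alphabet and allows feedback. It is exponential in $n$ only if $1/\epsilon$, $\tau$ or $1/p$ is.

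2. **Optimality** (Theorem 2). For machines with $p$ of order $1/(kn)$ and $\tau=O(\log n)$, and for $\epsilon^{-2}\ge\log n$, the minimax length is of order $kn\,\epsilon^{-2}\log(kn/\eta)$.

3. **Polynomial time** (Theorems 3 and 4). When a nearly synchronizing string exists, the factor $C^n$ can be replaced by a polynomial in both sample size and running time. Without such a string, the time is polynomial in $n$ and $\tau/p$ for every fixed $\epsilon$. It is also polynomial for random rows and independent input symbols, which gives a counterpart of [10] for stochastic outputs.

4. **Self-models** (Corollary 2). We obtain a finite-sample bound for recovering the graph of any minimal, strongly connected probabilistic automaton from one stream.

A union bound over all graphs would lose a factor $kn$ in the first result. To avoid this loss, we show that a graph differing from the truth in $d$ transitions makes a number of mistakes proportional to $d$, while only $(kn)^{O(d)}$ such graphs exist. We also discard the times at which two forecasts nearly agree, so that small estimation errors at the many correct states cannot hide one wrong transition.

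Several ingredients are borrowed. Selection by pairwise tests is classical [16], as is counting alternatives by their distance from the truth (see, for example, [17]). Checking a state correspondence one transition at a time comes from conformance testing [18]. Our fast algorithm runs one learner for each outcome of a homing experiment, as in [7, 10], and grows a graph through its most frequently used missing transition, as in [4]. The exponential decay of state uncertainty behind Theorem 3(b) is known for stationary sources [19].

### A. Organization

Section III defines the model and collects concentration bounds. Section IV presents the algorithm xDuel and proves that its sample complexity is optimal. Section V presents xProbe, which supplies xDuel with a short list of candidates. Section VI treats self-models, and Section VII concludes.

## III. Crossed Automata & Dependent Streams

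**Notation.** The input $X_1,X_2,\dots$ takes values in $\Sigma_A$, of size $k\ge2$. The output $Y_1,Y_2,\dots$ takes values in $\Sigma_B$, of size $m$. The norm $\|\cdot\|$ is Euclidean, and $e(y)$ is the unit vector indexed by $y\in\Sigma_B$. Intervals consist of integers. The learner knows an upper bound $n$ on the number of states. Throughout, $\epsilon\in(0,1]$, $\eta\in(0,1/2]$ and $\Lambda=\ln(kn/\eta)$.

### A. The Model

**Definition 1 (Graphs & XPFSAs).** A *graph* $H$ has a set $Q_H$ of at most $n$ states, an initial state $r_1$, and a partial map $\delta_H:Q_H\times\Sigma_A\to Q_H$. Its *transitions* are the triples $(r,a,\delta_H(r,a))$. Every state must have an outgoing transition.

We write $rw$ for the state reached from $r$ by the word $w$, with $rw=\bot$ if the path is undefined. The *run* of $H$ is $r_{t+1}=r_tX_t$. An *XPFSA* is a graph with a probability vector on $\Sigma_B$, its row, at each state. The row of $\bot$ is zero.

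The true machine is $(G,\pi)$, with state set $Q$ and run $(q_t)$. Its initial state is unknown, and its run never reaches $\bot$.

**Definition 2 (Emission With Lag $D$).** For an integer $D\ge1$, let $\mathcal G_t$ be generated by the $X_s$ with $s<t$ and the $Y_s$ with $s\le t-D$. Put
$$\mu_t=\mathbf E[e(Y_t)\mid\mathcal G_t],\qquad \xi_t=e(Y_t)-\mu_t .$$
Emission has *lag $D$* if $\|\mu_t-\pi(q_t)\|\le\epsilon/64$ almost surely for every $t$. It is *memoryless* if $D=1$ and $\mu_t=\pi(q_t)$.

We assume emission with lag $D$ throughout. The memoryless case is the generative reading of an XPFSA in [1], whose proof treats the outputs at a state as independent draws. Larger $D$ lets the output depend on its own recent past. In both cases the input may react to the output.

**Definition 3 (Separation At Depth $L$).** Let $\nu(w)\ge0$ be known weights on input words of length less than $L$, with weight $1$ on the empty word, such that for every $t$,
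$$\Pr(X_t\cdots X_{t+|w|-1}=w\mid\mathcal G_t)\ge\nu(w).$$
For states $q,r$ of machines with rows $\pi,\pi'$, define
$$\rho(q,r)^2=\max_{0\le j<L}\ \sum_{|w|=j}\nu(w)\,\|\pi(qw)-\pi'(rw)\|^2 .$$
A machine is *$\epsilon$-separated at depth $L$* if its distinct states are at $\rho$-distance at least $\epsilon$.

The function $\rho$ satisfies the triangle inequality and is at least the distance between the two rows. Since $\sum_{|w|=j}\nu(w)\le1$, changing every row by at most $x$ moves every state by at most $x$ in $\rho$.

For $L=1$ there is no condition on the input, and separation means that the rows are $\epsilon$ apart. This follows from the sup-norm separation assumed in [1]. If every letter always has conditional probability at least $\beta>0$, we may take $\nu(w)=\beta^{|w|}$. Every minimal machine is then separated at depth $n$ for some $\epsilon>0$, because inequivalent states are distinguished by a word of length less than $n$.

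**Definition 4 (Recurrence).** The streams are *$(\tau,p)$-recurrent* if, for every $t$ and every transition of $G$, the expected number of its traversals during $[t,t+\tau)$, given $\mathcal G_t$, is at least $p\tau$.

For example, a strongly connected graph with all conditional letter probabilities at least $\beta$ is $(n,\beta^n/n)$-recurrent. This worst case is exponential, like (1).

**Remark 1 (Markov Inputs).** Suppose $(q_t,X_t)$ is a function of the state of a finite irreducible Markov chain whose future is independent of $\mathcal G_t$ given its state at time $t$. An input generated by a probabilistic automaton without feedback has this form, on a recurrent class of the joint chain. Let $t_{\rm hit}$ be the largest expected hitting time of the chain, and $p_*>0$ the smallest stationary frequency of a transition of $G$.

At a time chosen uniformly among the next $\tau$, the chain is within $t_{\rm hit}/\tau$ of stationarity in total variation. Indeed, the chain is stationary from the time it hits an independent target drawn from the stationary law. Shifting the window by that time changes the number of visits to any set by at most the shift. Hence the streams are $(\tau,p_*/2)$-recurrent whenever $\tau\ge2t_{\rm hit}/p_*$.

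**Definition 5 (Identification).** An XPFSA $(H,\hat\pi)$ *identifies* $(G,\pi)$ at time $t$ if some bijection $\iota:Q\to Q_H$ carries the transitions of $G$ onto those of $H$, and
$$r_t=\iota(q_t),\qquad \|\hat\pi(\iota(q))-\pi(q)\|\le\epsilon/2\quad\text{for all }q\in Q.$$

The *cross-derivative* of a machine at a word $x$ is the long-run average of its current row just after occurrences of $x$ in the input. The metric $\Theta$ of [1] is the largest sup-norm difference between cross-derivatives. After identification, the two current rows stay within $\epsilon/2$ forever. Identification therefore implies $\Theta\le\epsilon/2$.

### B. Concentration Along The Streams

We use Hoeffding's lemma: a centered variable $Z$ confined to an interval of length $b$ has $\mathbf Ee^{Z}\le e^{b^2/8}$. The next two lemmas are variants of bounds in [20, 21]. Their proofs also apply conditionally on $\mathcal G_s$ when all times involved are at least $s$.

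**Lemma 1 (Lagged Exponential Bound).** *Let $Z_t$, for finitely many $t$, be bounded and $\mathcal G_{t+h}$-measurable, with $\mathbf E[e^{Z_t}\mid\mathcal G_t]\le1$. Then $\mathbf E\exp(h^{-1}\sum_tZ_t)\le1$. In particular, $\Pr(\sum_tZ_t>hu)\le e^{-u}$.*

*Proof.* Let $A_j$ be the sum over $t\equiv j\pmod h$. Successive conditioning gives $\mathbf Ee^{A_j}\le1$. By convexity, $\exp(h^{-1}\sum_jA_j)\le h^{-1}\sum_je^{A_j}$. Take expectations and apply Markov's inequality. ∎

**Lemma 2 (Averages Over Selected Times).** *Let $c_t\in\{0,1\}$, for finitely many $t$, be $\mathcal G_t$-measurable, and put $K=\sum_tc_t$. For $\theta,u>0$, with probability at least $1-2e^{-u}$,*
$$\Big\|\sum_tc_t\xi_t\Big\|\le\frac{\theta K}{2}+\frac{Du}{\theta}.$$

*Proof.* Put $\Xi=\sum_tc_t\xi_t$. For $\chi\in\{\pm1\}^{\Sigma_B}$, Lemma 1 applies with $h=D$ to $Z_t=c_t(\theta\langle\chi,\xi_t\rangle-\theta^2/2)$. Averaging over $\chi$ gives
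$$\mathbf E\Big[e^{-\theta^2K/(2D)}\prod_{y}\cosh(\theta\Xi_y/D)\Big]\le1 .$$
Since $x\mapsto\cosh\sqrt x$ is convex,
$$\cosh a\cosh b=\tfrac12\big(\cosh(a+b)+\cosh(a-b)\big)\ge\cosh\sqrt{a^2+b^2}.$$
The product is therefore at least $\tfrac12e^{\theta\|\Xi\|/D}$. Now apply Markov's inequality. ∎

**Lemma 3 (Coverage).** *Assume $(\tau,p)$-recurrence. Let $K$ count the traversals of a fixed transition during $[t,t+J\tau)$. Given $\mathcal G_t$,*
$$\Pr\big(K<\tau(Jp/2-u)\big)\le e^{-u},\qquad\Pr(K=0)\le e^{-Jp}.$$

*Proof.* Let $x_i\in[0,1]$ be the count in the $i$-th block of length $\tau$, divided by $\tau$. Its conditional mean is at least $p$, so it vanishes with conditional probability at most $1-p$. This gives the second bound. Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\mathbf Ee^{-K/\tau}\le e^{-Jp/2}$, which gives the first. ∎

## IV. Algorithm xDuel: Cross-model Inference From The Fewest Samples

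### A. Implementation Steps

The algorithm receives streams of length $2T$ and a list $\mathcal L$ of graphs. Set
$$N=\Big\lceil\frac{2^{14}DL\Lambda}{\epsilon^2}\Big\rceil,\quad I_1=[1,T],\quad I_2=[T+D,\,2T-L],\quad I_3=[T+D,\,2T].$$

1. *Fit.* For $H\in\mathcal L$ and $r\in Q_H$, let $\hat\pi_H(r)$ be the average of $e(Y_t)$ over the $t\in I_1$ with $r_t=r$, or zero if there is none. The *forecast* of $H$ at time $t$ is $f^H_t=\hat\pi_H(r_t)$.

2. *Screen.* Call $H$ *covered* if its run avoids $\bot$ up to time $2T$ and traverses each of its transitions at least $N$ times in each of $I_1$ and $I_2$. Call it *admissible* if it is covered and $(H,\hat\pi_H)$ is $3\epsilon/4$-separated at depth $L$.

3. *Compare.* Define the antisymmetric score
$$S(H',H)=\sum_{\substack{t\in I_3\\ \|f^H_t-f^{H'}_t\|\ge\epsilon/4}}\Big(\|e(Y_t)-f^H_t\|^2-\|e(Y_t)-f^{H'}_t\|^2\Big).$$
Return $(H,\hat\pi_H)$ for any admissible $H\in\mathcal L$ such that $S(H',H)\le24D\Lambda$ for all admissible $H'\in\mathcal L$.

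### B. Distance Between Graphs

**Definition 6 (Defect).** A *matching* of $G$ with $H$ is a bijection between a subset of $Q$ and a subset of $Q_H$. Corresponding states are *partners*. A transition of either graph is *preserved* if both endpoints have partners and the corresponding triple is a transition of the other graph.

The *defect* of a matching is the larger of the two graphs' numbers of unpreserved transitions. Let $d(H)$ be the smallest defect of a matching, or $1$ if that number is zero.

The number $d(H)$ does not depend on the data. It is used only in the analysis.

**Lemma 4 (Few Graphs Are Close To The Truth).** *Up to renaming states, at most $(kn)^{4d}$ graphs have $d(H)=d$.*

*Proof.* Name the states of $G$ by elements of $[1,n]$, and take a matching of defect at most $d$. Give each matched state of $H$ its partner's name, and give the others distinct remaining names in $[1,n]$.

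The transitions of $H$ then arise from those of $G$ by deleting at most $d$ triples and inserting at most $d$. They determine $Q_H$, since every state has an outgoing transition. Including the initial state, the number of choices is at most $n(kn+1)^d(kn^2+1)^d\le(kn)^{4d}$. ∎

Put $I_2^+=[T+D,\,2T-L+1]$.

**Lemma 5 (Distant Graphs Err Often).** *Suppose $G$ and $H$ are covered, and fix any matching. Let $M$ count the $t\in I_2^+$ at which $q_t$ and $r_t$ are not partners. At least one of the following holds:*

*(i) $M\ge N\,d(H)/2$.*

*(ii) The matching is an isomorphism of the transition structures, and $q_{2T}$ and $r_{2T}$ are partners.*

*Proof.* Let $t\in I_2$. If the runs occupy partners at both $t$ and $t+1$, then both transitions taken at time $t$ are preserved. Each run therefore uses unpreserved transitions at most $2M$ times in $I_2$. Every transition is used at least $N$ times, so the defect is at most $2M/N$. This gives (i) when the defect is positive.

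If the defect is zero, every state is matched, the matching is an isomorphism, and $d(H)=1$. Runs that occupy partners once do so from then on. Hence either (ii) holds or $M=|I_2^+|\ge N$. ∎

Let $\mathcal A$ be the event that $\|\hat\pi_G(q)-\pi(q)\|\le3\epsilon/64$ for every $q\in Q$. Let $M_H$ count the $t\in I_2^+$ with $\rho(q_t,r_t)\ge3\epsilon/8$, where $\rho$ uses the fitted rows of both $G$ and $H$.

**Lemma 6 (Errors Raise The Score).** *Fix a graph $H$ and $u>0$. Outside an event of probability at most $2e^{-u}$, the event $\mathcal A$ implies*
$$S(G,H)\ge\max\Big\{0,\ \frac{M_H\epsilon^2}{128L}-\frac u2\Big\}-4Du.\tag{2}$$

*Proof.* For $t\in I_3$, put
$$v_t=f^H_t-f^G_t,\qquad c_t=\mathbf 1[\|v_t\|\ge\epsilon/4],\qquad g_t=c_t\|v_t\|^2\in[0,2],$$
and let $V=\sum_{t\in I_3}g_t$. The fitted rows are $\mathcal G_{T+D}$-measurable, so $v_t$ is $\mathcal G_t$-measurable.

*The score in terms of $V$.* The term of $S(G,H)$ at time $t$ is
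$$c_t\big(\|v_t\|^2-2\langle v_t,\mu_t-f^G_t\rangle-2\langle v_t,\xi_t\rangle\big).$$
On $\mathcal A$ we have $\|\mu_t-f^G_t\|\le\epsilon/16$, which is at most $\|v_t\|/4$ when $c_t=1$. Thus
$$S(G,H)\ge V/2-2\sum_tc_t\langle v_t,\xi_t\rangle .$$

Given $\mathcal G_t$, the variable $\langle v_t,\xi_t\rangle$ is centered and lies in an interval of length $\sqrt2\|v_t\|$. Lemma 1 therefore applies with $h=D$ to $Z_t=c_t\langle v_t,\xi_t\rangle/2-g_t/16$. Except with probability $e^{-u}$, it gives $\sum_tc_t\langle v_t,\xi_t\rangle\le V/8+2Du$. On $\mathcal A$ we then have
$$S(G,H)\ge V/4-4Du.\tag{3}$$

*$V$ in terms of $M_H$.* For each time $t$ counted by $M_H$, let $j(t)<L$ be the first length attaining the maximum in $\rho(q_t,r_t)$. Both $j(t)$ and the event that $t$ is counted are $\mathcal G_t$-measurable. Since $g_s\ge\max\{0,\|v_s\|^2-\epsilon^2/16\}$, Definition 3 gives
$$\mathbf E[g_{t+j(t)}\mid\mathcal G_t]\ge\frac{9\epsilon^2}{64}-\frac{\epsilon^2}{16}\ge\frac{\epsilon^2}{16}.$$

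Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain $\mathbf E[e^{-g_{t+j(t)}/2}\mid\mathcal G_t]\le e^{-\epsilon^2/64}$. Apply Lemma 1 with $h=L$, taking $Z_t=\epsilon^2/64-g_{t+j(t)}/2$ at counted times and $Z_t=0$ otherwise. Except with probability $e^{-u}$,
$$\sum_{t\text{ counted}}g_{t+j(t)}\ge M_H\epsilon^2/32-2Lu.$$
Each $g_s$ appears at most $L$ times on the left, so $V\ge M_H\epsilon^2/(32L)-2u$. Combining this with $V\ge0$ and (3) gives (2). ∎

### C. Complexity Analysis & PAC Learnability

**Theorem 1 (Identification From Logarithmically Many Traversals).** *Suppose emission has lag $D$ and $(G,\pi)$ is $\epsilon$-separated at depth $L$. With probability at least $1-\eta$, the following holds. If $G$ is covered, then for every list $\mathcal L$ containing $G$, xDuel returns a machine that identifies $(G,\pi)$ at time $2T$.*

*Proof.* For each $q\in Q$, apply Lemma 2 to the visits to $q$ in $I_1$, with $\theta=\epsilon/32$ and $u=2\Lambda$. For each graph $H$, apply Lemma 6 with $u=6d(H)\Lambda$. By Lemma 4, the total exceptional probability is at most
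$$2ne^{-2\Lambda}+2\sum_{d\ge1}(kn)^{4d}e^{-6d\Lambda}\le\frac\eta4+2\sum_{d\ge1}\Big(\frac{\eta}{kn}\Big)^{2d}<\eta .$$
Work outside these exceptions, and suppose $G$ is covered.

Each state is visited at least $N$ times in $I_1$. Its fitted row therefore has error at most
$$\frac{\epsilon}{64}+\frac{\epsilon}{64}+\frac{64D\Lambda}{\epsilon N}\le\frac{3\epsilon}{64},$$
where the first term comes from Definition 2. Thus $\mathcal A$ holds. The fitted states of $G$ are at least $\epsilon-6\epsilon/64$ apart, so $G$ is admissible.

Let $H$ be any admissible graph. Declare $q\in Q$ and $r\in Q_H$ partners when their fitted $\rho$-distance is less than $3\epsilon/8$. Both fitted machines are $3\epsilon/4$-separated, so no state has two partners. This is a matching, and its count in Lemma 5 is $M_H$.

In case (i) of that lemma, write $d=d(H)$. Then (2) gives
$$S(G,H)\ge64Dd\Lambda-3d\Lambda-24Dd\Lambda>24D\Lambda ,$$
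so $H$ cannot be returned.

In case (ii), $d(H)=1$, and (2) gives $S(G,H)\ge-24D\Lambda$. Moreover, $(H,\hat\pi_H)$ identifies the truth, because its row errors are at most $3\epsilon/8+3\epsilon/64<\epsilon/2$.

In both cases $S(H,G)\le24D\Lambda$. Hence $G$ passes step 3, so the algorithm returns a machine. Any machine it returns falls under case (ii). ∎

The theorem holds for all lists simultaneously, so the list may be computed from the same data.

**Corollary 1 (To Theorem 1: Sample Complexity).** *If the streams are also $(\tau,p)$-recurrent, then xDuel with the list of all graphs identifies the truth, with probability at least $1-\eta$, from streams of length*
$$O\!\left(\frac{DL\,\epsilon^{-2}+\tau}{p}\,\log\frac{kn}{\eta}\right).\tag{4}$$
*The implied constant is absolute.*

*Proof.* Run xDuel with $\eta/2$ in place of $\eta$. Put $u=\ln(4kn/\eta)$ and $J=\lceil2(N/\tau+u)/p\rceil$, and take $T\ge J\tau+D+L$. Apply Lemma 3 to each of the at most $kn$ transitions in both $I_1$ and $I_2$. It shows that $G$ is covered with probability at least $1-\eta/2$. ∎

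**Remark 2 (Running Time).** xDuel uses $O(|\mathcal L|^2mT+|\mathcal L|n^2mk^L)$ arithmetic operations. This is linear in the record length, but the list of all graphs has size $(n+1)^{O(kn)}$. Section V shortens the list.

### D. A Matching Lower Bound

The lower bound already holds for the weaker goal of a small error in $\Theta$.

**Theorem 2 (Optimality).** *Let $k\ge2$, $h\ge1$, $n=2k^h$, $\epsilon\le1/24$ and $\eta\le1/4$. Consider independent uniform inputs, with outputs drawn independently from the current rows given the input. There is a family of XPFSAs with at most $n$ states such that:*

1. *The rows of each member are $3\epsilon$ apart in the sup norm, and its streams are $(2h+2,\,1/(5kn))$-recurrent.*
2. *A learner that achieves $\Theta\le\epsilon$ with probability $1-\eta$, for every member and initial state, needs streams of length at least*
$$\frac{kn}{432\,\epsilon^2}\ln\frac{kn}{2\eta}.$$

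*If $\epsilon\le1/(6n)$, the output alphabet can be binary.*

*Proof.* Put $K=k^{h+1}=kn/2$. For $F:\Sigma_A^{h+1}\to\{0,1\}$, define a machine whose state, when the last $h+1$ inputs form the word $z$, is
$$(\text{the last }h\text{ letters of }z,\ F(z)).$$
Only pairs that occur in this way are states. The next state is determined by the current state and the next letter.

Let $F_0(z)=1$ exactly when the first letter of $z$ belongs to a fixed set of $\lfloor k/2\rfloor$ letters. Let $F_z$ differ from $F_0$ only at $z$. The family consists of these $K+1$ machines.

If $\epsilon\le1/(6n)$, number the words $w\in\Sigma_A^h$ as $i(w)=0,\dots,k^h-1$. Give $(w,b)$ the Bernoulli row with mean $1/4+3\epsilon(2i(w)+b)\in[1/4,3/4]$. Otherwise, let $(w,b)$ emit a symbol named $w$ with probability $1/2$, and two further symbols with probabilities $1/4\pm3\epsilon b$.

In both constructions the rows are $3\epsilon$ apart. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so between the rows of $(w,0)$ and $(w,1)$ it is at most $108\epsilon^2$, in either order.

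Every state arises from at least $\max\{1,\lfloor k/2\rfloor-1\}\ge k/5$ words $z$. Every transition therefore has stationary frequency at least $1/(5K)$. After $h+1$ steps the state is stationary and independent of the earlier history. This proves the recurrence claim.

Start each machine in stationarity, and also show the learner the $h+1$ inputs before time $1$. Let $P_0$ and $P_z$ be the laws of records of length $T'$. The chain rule gives
$$\mathrm{KL}(P_z\|P_0)\le108\epsilon^2T'/K .$$

Any two members have cross-derivatives $3\epsilon$ apart at some word of length $h+1$. Hence the events $E_0,E_z$ that the learner's answer is within $\epsilon$ of the respective machine are disjoint. Since $P_0(E_0)\ge1-\eta$, some $z$ has $P_0(E_z)\le\eta/K$, while $P_z(E_z)\ge1-\eta$. The data-processing inequality and $K/\eta\ge16$ give
$$\mathrm{KL}(P_z\|P_0)\ge(1-\eta)\ln(K/\eta)-\ln2\ge\tfrac12\ln(K/\eta).$$
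Comparing the two bounds proves the claim. ∎

On this family, (4) is $O(kn(\epsilon^{-2}+h)\log(kn/\eta))$. The bounds match whenever $h\epsilon^2\le1$, which includes the whole binary case.

## V. Algorithm xProbe: Cross-model Inference In Polynomial Time

In this section $L=1$, the rows are $\epsilon$ apart, and the streams are $(\tau,p)$-recurrent with known $\tau$ and $p$. Put
$$\zeta=\frac{\epsilon}{32kn}.$$
By Theorem 1, it is enough to find a short list containing $G$.

### A. Implementation Steps

One *round* of xProbe uses $J$ consecutive frames of length $\tau+\ell+\Gamma$. The parameters are chosen in the proof of Theorem 3. The learner's random choices are independent of the streams and are drawn afresh in each round.

1. *Label the frames.* In frame $i$, skip a number of steps chosen uniformly from $[0,\tau)$. The next $\ell$ steps form the *window* $[t_i-\ell,t_i)$, and the following $\Gamma$ steps form the *excursion*. Compute a label from the window, with at most $W$ possible values. Labels may depend on outputs only when emission is memoryless.

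2. *Grow a graph for each label that occurs.* Let $I$ be the set of frames with that label. Start with a root and no transitions. Store at the root the average of $e(Y_{t_i})$ over $i\in I$. Then repeat:
   - Run the input of each excursion in $I$ from the root until it first needs a missing transition.
   - If fewer than $|I|/2$ excursions need one, stop.
   - Otherwise take the most frequently needed pair $(r,a)$. Over the excursions that stopped there, average $e(Y_{t+1})$, where $t$ is the time at which they read $a$.
   - If a stored row is at distance less than $\epsilon/2$ from this average, direct $(r,a)$ to its state. Otherwise direct it to a new state storing the average. Abandon the label if this creates more than $n$ states.

3. *Extend the list.* Add each result that is a graph in the sense of Definition 1, with every choice of initial state.

After $\lceil\log_2(2/\eta)\rceil$ rounds, run xDuel with this list. Use a record at least as long as Corollary 1 requires for confidence $1-\eta/2$.

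### B. Complexity Analysis & PAC Learnability

Set
$$u_0=\ln\big(16Wn2^{kn}(kn+1)\big),\qquad R=\lceil256Dkn\,u_0/\epsilon^2\rceil .$$
A frame is *sound for $q^*$* if $q_{t_i}=q^*$ and its excursion traverses every transition of $G$. A label is *good* if it has at least $R$ frames and, for some $q^*$, all but a fraction $\zeta$ of them are sound for $q^*$.

**Lemma 7 (Growth From A Good Label).** *Given the history before a round, with probability at least $7/8$, every good label grows the transition structure of $G$.*

*Proof.* Condition on the learner's random choices. Fix a label, a root in $Q$, a subset of the transitions of $G$, and a pair $(q,a)$. Run the excursions with that label from the root in this subgraph. Select time $t+1$ whenever an excursion first needs a missing transition at time $t$ and that transition is $(q,a)$. For the initial average, select instead the times $t_i$ of frames with that label.

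In either case, whether a time $s$ is selected is $\mathcal G_s$-measurable. There are at most $Wn2^{kn}(kn+1)$ such selections. Apply Lemma 2 to all of them with $\theta=\epsilon/8$ and $u=u_0$. With probability at least $7/8$, the average of $\xi_t$ has norm at most $\epsilon/8$ in every selection containing at least $R/(2kn)$ times.

Take a good label. We show by induction that the growing graph is a copy of a subgraph of $G$ rooted at $q^*$, and that each stored row has error less than $\epsilon/4$.

While the subgraph is proper, every sound excursion needs a missing transition. The chosen pair is then needed by at least $|I|/(2kn)$ excursions, of which at most a fraction $2kn\zeta=\epsilon/16$ are unsound. The sound ones all enter the same true state. The computed average differs from that state's row by at most
$$\frac{\sqrt2\,\epsilon}{16}+\frac\epsilon8+\frac\epsilon{64}<\frac\epsilon4 .$$
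The same bound holds for the root, which starts the induction.

The average is thus closer than $\epsilon/2$ to the stored row of the correct state, if that state is present. It is farther than $\epsilon/2$ from every other stored row. So the new transition is correct.

Once all transitions are present, only unsound excursions can need a missing one, and the procedure stops. ∎

The contamination by unsound frames is at most $2kn\zeta$ at every stage, however far the transition is from the root. This bound takes the place of the factor $C^n$ in (1).

**Definition 7 (Anchor).** Let $z$ be a word of length $\ell$ over $\Sigma_A$, or over $\Sigma_A\times\Sigma_B$ if emission is memoryless. Let $U$ be an independent uniform element of $[0,\tau)$, and let $E_t$ be the event that $z$ occupies the times $[t+U,t+U+\ell)$. The word is an *$\alpha$-anchor* if there are $q^*\in Q$ and $\alpha'\ge\alpha$ such that, for every $t$,
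$$\Pr(E_t,\ q_{t+U+\ell}=q^*\mid\mathcal G_t)\ge\alpha',\qquad\Pr(E_t,\ q_{t+U+\ell}\ne q^*\mid\mathcal G_t)\le\frac{\zeta\alpha'}{32}.$$

**Remark 3 (Synchronizing Strings Are Anchors).** In the setting of Remark 1, take an input string of stationary probability $p_0$ after which the state equals $q^*$ except with conditional probability $\zeta/128$. That remark shows it is a $(p_0/2)$-anchor once $\tau\ge128t_{\rm hit}/(\zeta p_0)$. The required synchronization error is of order $\epsilon/(kn)$, whereas the argument in [1] requires $\epsilon C^{-n}$.

**Theorem 3 (Polynomial-Time Identification).** *xProbe identifies the truth with probability at least $1-\eta$ in each of the following cases.*

*(a) An $\alpha$-anchor of length $\ell$ exists, and the learner knows $\alpha$ and $\ell$ but not the anchor. The sample size and running time are polynomial in $k,n,m,D,\ell,\tau,1/p,1/\alpha,1/\epsilon$ and $\log(1/\eta)$.*

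*(b) Emission is memoryless. The sample size and running time are at most*
$$(kn/\epsilon)^{O(\epsilon^{-2}\log k)}\cdot\mathrm{poly}\big(m,\tau/p,\log(1/\eta)\big).$$

*Proof.* We show that each round contains a good label with conditional probability at least $3/4$. By Lemma 7, each round then adds $G$ to the list with conditional probability at least $5/8$. The final list omits $G$ with probability at most $\eta/2$. Theorem 1 and the coverage bound in Corollary 1 then give the success probability.

Each round grows at most $J$ graphs, with at most $kn+1$ passes through the relevant excursions for each. The resource bounds therefore follow from the choices below.

*(a)* Label a frame by its window, read over the anchor's alphabet. (If this alphabet is unknown, try both.) Then $\ln W\le\ell\ln(km)$. Choose
$$J=\lceil2R/\alpha\rceil,\qquad\Gamma=\tau\Big\lceil\frac1p\ln\frac{32kn}{\zeta\alpha}\Big\rceil .$$

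By Lemma 3, an excursion misses some transition with probability at most $\zeta\alpha/32$. The expected number of frames labeled by the anchor $z$ that are unsound for $q^*$ is thus at most $J\zeta\alpha'/16$. With probability at least $7/8$, there are at most $J\zeta\alpha'/2$ of them.

Let $K$ be the number of frames labeled $z$. Each frame has that label with conditional probability at least $\alpha'$, so $\mathbf Ee^{-K}\le e^{-0.6J\alpha'}$. Hence
$$\Pr(K<J\alpha'/2)\le e^{-0.1J\alpha'}\le1/8 .$$
Since $J\alpha'/2\ge R$, the label $z$ is good with probability at least $3/4$.

*(b)* Put $\ell=\lceil8\epsilon^{-2}\ln(32n/\zeta)\rceil$. Draw independent uniform maps $\chi_0,\dots,\chi_{\ell-1}:\Sigma_B\to\{\pm1\}$, shared by all frames of the round. Label a window starting at $s$ by its input word $w$ and the signs $\sigma_j=\chi_j(Y_{s+j})$. Thus $W=(2k)^\ell$. Choose $J=2WR$, and $\Gamma$ as in (a) with $\alpha=1$.

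For the analysis, we decode a label using the true machine. Let $P_{j,q}$ be the law of $\chi_j(Y)$ when $Y$ has law $\pi(q)$, and let $r^{(j)}$ be the state reached from $r$ by the first $j$ letters of $w$. Among the $r\in Q$ with $rw\ne\bot$, take the first maximizer of $\prod_jP_{j,r^{(j)}}(\sigma_j)$. The decoded state is $rw$.

For a fixed $r$, consider
$$\Pi_r=\prod_{j<\ell}\mathbf 1\big[r^{(j)}\notin\{q_{s+j},\bot\}\big]\sqrt{\frac{P_{j,r^{(j)}}(\sigma_j)}{P_{j,q_{s+j}}(\sigma_j)}} .$$
We use the standard inequality
$$\sum_y\sqrt{P(y)P'(y)}\le1-\tfrac12\mathrm{TV}(P,P')^2 .\tag{5}$$
If two rows differ by $v$, their sign laws have total variation distance $|\langle\chi_j,v\rangle|/2$, and $\mathbf E\langle\chi_j,v\rangle^2=\|v\|^2$. Given the window position, $\mathcal G_{s+j}$ and $\chi_0,\dots,\chi_{j-1}$, the $j$-th factor of $\Pi_r$ therefore has mean at most $1-\epsilon^2/8$. So $\mathbf E\Pi_r\le e^{-\ell\epsilon^2/8}$.

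If the decoded state is wrong, the maximizing path never meets the true path and has at least its likelihood. Then $\Pi_r\ge1$ for some $r$, which has probability at most $ne^{-\ell\epsilon^2/8}\le\zeta/32$.

A frame is thus unsound for its decoded state with probability at most $\zeta/16$. With probability at least $7/8$, there are at most $\zeta J/2$ such frames. Labels with at least $R$ frames account for at least $J-WR=J/2$ frames, so one of these labels is good. ∎

### C. Arbitrary Graphs With Random Rows

For a fixed output alphabet, the separation must shrink as $n$ grows, and the bound in Theorem 3(b) is no longer polynomial. We show that random rows nevertheless yield an anchor of logarithmic length.

**Lemma 8 (A Short Walk Through Many States).** *Let $G$ be strongly connected with exactly $n$ states. Suppose $s\le\sqrt n$ and $b=\lfloor\frac12\log_kn\rfloor\ge1$. From every state there is a walk of length at most $s+s\lceil s/b\rceil$ that visits $s$ distinct states.*

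*Proof.* Let $O$ be the set visited so far, with $|O|<s$. Fewer than $sk^b\le n$ states can be reached from $O$ in fewer than $b$ steps. Some state is therefore at distance at least $b$ from $O$. Continue along a simple path to it. This path enters at least $b$ new states, and at most $s$ of its steps enter old ones.

Repeat, stopping as soon as $s$ states have been seen. There are at most $\lceil s/b\rceil$ phases, and at most $s$ steps in total enter new states. ∎

**Theorem 4 (Random Rows On Any Graph).** *Fix $k,m$, $\beta>0$, $c>0$ and $\phi\ge1$. Let $G$ be any strongly connected graph with $n$ states and all transitions defined. Assume:*

1. *The input is i.i.d. with letter probabilities at least $\beta$. Given the input, the outputs are independent draws from the current rows.*
2. *The streams are $(\tau,p)$-recurrent with $\tau,1/p\le n^c$.*
3. *The rows are drawn independently, with $\Pr(\|\pi(q)-v\|\le x)\le\phi x$ for every state $q$, vector $v$ and $x>0$.*

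*Put $\epsilon=1/(\phi n^3)$. For all sufficiently large $n$, with probability at least $1-1/n$ over the rows, xProbe identifies the truth with confidence $1-\eta$ in time and sample size polynomial in $n$ and $\log(1/\eta)$. The degree depends only on the fixed constants.*

*Proof.* The rows fail to be $\epsilon$ apart with probability at most $\binom n2\phi\epsilon\le1/(2n)$. By Theorem 3(a), it remains to find an anchor of length $O(\log n)$ with $\alpha=n^{-O(1)}$.

Put $\kappa=\zeta p/32$. Let $s$ be the least multiple of $4$ with $s\ge8192\phi^2\ln(4n/\sqrt\kappa)$, so that $s=O(\log n)$. Fix a state $o$. By Lemma 8, after padding, there is a word $w$ of length
$$\ell=1+s+s\lceil s/b\rceil=O(\log n)$$
whose path $o^{(0)},\dots,o^{(\ell-1)}$ from $o$ contains $s$ distinct states. This word does not depend on the rows.

Let $r$ be any state with $rw\ne ow$. Its path satisfies $r^{(j)}\ne o^{(j)}$ for every $j$. The pairs $\{o^{(j)},r^{(j)}\}$, $j<\ell$, form an undirected graph with at least $s$ non-isolated vertices. It contains a forest with $s/2$ edges.

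Call an edge *short* if the rows at its ends are within $1/(16\phi)$. Reveal the rows from the roots of the forest outwards. Each edge is short with conditional probability at most $1/16$. So the probability of at least $s/4$ short edges is at most $2^{s/2}16^{-s/4}=2^{-s/2}$. Except with probability $n2^{-s/2}\le1/(2n)$, every such $r$ satisfies
$$\sum_{j<\ell}\|\pi(o^{(j)})-\pi(r^{(j)})\|^2\ge\frac{s}{1024\phi^2}.\tag{6}$$

Fix separated rows satisfying (6). Let $P_r$ be the law of the $\ell$ outputs when $w$ is read from $r$. Total variation distance is at least half the Euclidean distance. Applying (5) to each coordinate gives
$$\sum_y\sqrt{P_o(y)P_r(y)}\le\exp\Big(-\frac{s}{8192\phi^2}\Big)\le\frac{\sqrt\kappa}{4n}\qquad\text{whenever }rw\ne ow .$$

By Markov's inequality, the words $y$ with $P_r(y)>\kappa P_o(y)$ for some such $r$ have $P_o$-mass at most $1/4$. The words with $P_o(y)<m^{-\ell}/2$ have mass at most $1/2$. Choose $y$ in neither set, and put
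$$\alpha'=p\,\Pr(w)\,P_o(y)\ \ge\ \alpha:=\tfrac12\,p\,(\beta/m)^\ell=n^{-O(1)} .$$

By recurrence, a window starts in state $o$ with conditional probability at least $p$. It therefore shows $(w,y)$ and ends in $ow$ with conditional probability at least $\alpha'$. It shows $(w,y)$ and ends elsewhere with conditional probability at most $\Pr(w)\kappa P_o(y)=\zeta\alpha'/32$. Hence $(w,y)$ is an $\alpha$-anchor. ∎

Binary rows with uniformly distributed means satisfy assumption 3 with $\phi=\sqrt2$. A strongly connected permutation automaton under uniform input has a uniform stationary law and polynomial hitting times, so it satisfies assumption 2 by Remark 1. Theorem 4 thus covers machines for which no input string carries any information about the state.

## VI. Application To Self-model Inference

A *probabilistic finite state automaton* (PFSA) generates its own input: it draws $X_t$ from a distribution attached to $q_t$ and moves to $q_tX_t$. Its graph consists of the transitions of positive probability. It is *minimal* if distinct states generate distinct laws on the future. Distinct states then already differ in the law of the next $D$ symbols, for some $D\le n$ [22].

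**Corollary 2 (To Theorem 1: Recovery Of Self-models).** *Consider a strongly connected PFSA with at most $n$ states. Suppose the laws of the next $D$ symbols from distinct states are $\epsilon$ apart in Euclidean norm, and let $\tau,p$ be recurrence parameters, as supplied by Remark 1. Its graph and current state can be recovered exactly, with probability at least $1-\eta$, from one stream of length*
$$O\!\left(\frac{D\epsilon^{-2}+\tau}{p}\log\frac{kn}{\eta}\right).$$

*Proof.* Take $\Sigma_B=\Sigma_A^D$ and $Y_t=X_t\cdots X_{t+D-1}$. Let $\pi(q)$ be the law of the next $D$ symbols from $q$. Then $\mathcal G_t$ is generated by the inputs before time $t$, and $\mu_t=\pi(q_t)$. Emission has lag $D$, and Corollary 1 applies with $L=1$. ∎

The probability of a wrong graph can therefore be made exponentially small in the stream length. Neither aperiodicity nor a synchronizing word is needed. For graph recovery, and with a different estimator, this supplies a convergence rate of the kind left open in [14].

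## VII. Conclusion

A separated crossed automaton can be identified from one passive record once each transition has been traversed $O(\epsilon^{-2}\log(kn/\eta))$ times in each half, and this order is optimal. Synchronizing strings are not needed for this, although they make the search efficient. Fixed separation and random rows also permit polynomial-time inference.

The optimal sample bound uses an exhaustive search, and the polynomial-time algorithm uses more data than that bound. We do not obtain a running time polynomial in both $n$ and $1/\epsilon$ for every separated machine, nor do we claim that the dependence on $D$, $L$ and $\tau$ in (4) is optimal.

## References

[1] I. Chattopadhyay, "Causality networks," arXiv:1406.6651, 2014.

[2] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica* 37, 1969.

[3] D. Ron, Y. Singer and N. Tishby, "On the learnability and usage of acyclic probabilistic finite automata," *J. Comput. Syst. Sci.* 56, 1998.

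[4] A. Clark and F. Thollard, "PAC-learnability of probabilistic deterministic finite state automata," *J. Mach. Learn. Res.* 5, 2004.

[5] C. Jin, S. M. Kakade, A. Krishnamurthy and Q. Liu, "Sample-efficient reinforcement learning of undercomplete POMDPs," arXiv:2006.12484, 2020.

[6] Y. Cheng, "Polynomial-time learning of random automata from one label per word," arXiv:2611.32959, 2026.

[7] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Inform. Comput.* 103, 1993.

[8] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis and O. Maron, "Inferring finite automata with stochastic output functions and an application to map learning," *Mach. Learn.* 18, 1995.

[9] D. Ron and R. Rubinfeld, "Exactly learning automata of small cover time," *Mach. Learn.* 27, 1997.

[10] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie, "Efficient learning of typical finite automata from random walks," *Inform. Comput.* 138, 1997.

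[11] D. Hsu, S. M. Kakade and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.* 78, 2012.

[12] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie, "On the learnability of discrete distributions," *Proc. STOC*, 1994.

[13] M. J. Weinberger and M. Feder, "Predictive stochastic complexity and model estimation for finite-state processes," *J. Statist. Plann. Inference* 39, 1994.

[14] P. Wieczyński, "Stable reconstruction of finite-state ε-machines from block distributions," arXiv:2612.33578, 2026.

[15] S. O. Chan, Q. Ding and S. H. Li, "Learning and testing irreducible Markov chains via the k-cover time," *Proc. ALT*, 2021.

[16] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[17] E. Abbe, A. S. Bandeira and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inform. Theory* 62, 2016.

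[18] T. S. Chow, "Testing software design modeled by finite-state machines," *IEEE Trans. Software Eng.* 4, 1978.

[19] N. F. Travers and J. P. Crutchfield, "Asymptotic synchronization for finite-state sources," *J. Stat. Phys.* 145, 2011.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* 58, 1963.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.* 22, 1994.

[22] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.
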